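# Capped Adjoint Matching: Where the Lean Adjoint Fails and How to Fine-tune Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint Matching fine-tunes a flow or diffusion model by regressing onto the lean adjoint. This target has bounded variance for strongly log-concave base distributions, and similar behavior has been expected in general. We prove that the expectation fails under the manifold hypothesis. For data on a generic non-contractible manifold, blurred at scale $\delta$, the variance is at least $\exp(\mathrm{reach}^2/(10\delta^2))$. If the manifold has a bottleneck, then at $\delta=0$ the optimal control is not a critical point of Adjoint Matching, even when the manifold is connected. We then introduce the *capped adjoint*, which is unbiased at every control. For any mixture of strongly log-concave distributions, its variance is controlled by the information needed to identify the component, with only polylogarithmic dependence on the dimension. A lower bound shows that this information cost is unavoidable.

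## 1 Introduction

Reward fine-tuning starts from a pre-trained generative model and a reward $r$, and seeks a model that samples from the tilted distribution

$$p^*(x)\propto p^{\rm base}(x)\exp(r(x)).\tag{1}$$

Domingo-Enrich et al. (2024) showed that, under a memoryless noise schedule, this is a stochastic optimal control problem. They solve it by Adjoint Matching, which regresses the control onto the *lean adjoint*: the reward gradient, carried backwards by the Jacobian of the base drift. Their guarantee is that the optimal control is the only critical point of the expected loss.

Such a guarantee is useful only if the expectation can be estimated from trajectories. Domingo-Enrich, Du and Albergo (2026) proved a dimension-free variance bound when $p^{\rm base}$ is strongly log-concave, and they expect comparable behavior without that assumption. But the distributions that people fine-tune are multimodal and lie near curved sets. We ask whether the lean adjoint works for such data, and what it costs to use reward gradients correctly there.

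We obtain four results.

(i) **Exponential variance is generic.** For an open dense set of embeddings of any compact non-contractible manifold, and every distribution with that support, the variance of the lean adjoint grows exponentially in the terminal signal-to-noise ratio (Theorem 1).

(ii) **The critical point is lost.** For data on a manifold with a bottleneck, the optimal control is not a critical point of Adjoint Matching (Theorem 2). On a circular arc, averages of exponentially many lean adjoints concentrate around the wrong vector (Proposition 2).

(iii) **The method can be repaired.** The capped adjoint is unbiased at every control (Theorem 3). For mixtures of strongly log-concave distributions, its variance has a gradient term and an information term (Theorem 4). The algorithm never sees the mixture decomposition.

(iv) **The information term is necessary.** For separated modes, every unbiased target that queries the reward only at the generated sample pays the entropy of the modes (Proposition 3).

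Section 2 fixes notation. Section 3 gives the negative results and Section 4 the repair. All proofs are in the appendices.

## 2 Preliminaries on memoryless fine-tuning

### 2.1 The base process in signal-to-noise time

Let $\mu$ be a subgaussian distribution on $\mathbb R^d$, and let $p^{\rm base}=\mu*\mathcal N(0,\delta^2I)$. We call $\delta$ the *noise floor* and put $T=\delta^{-2}$. Equivalently, an exact sampler for $\mu$ is stopped at noise level $\delta$. As in Domingo-Enrich et al. (2024), the base score $\mathfrak s$ is exact.

For the reference flow $\alpha_t\bar X_1+\beta_t\bar X_0$, the memoryless process is

$$dX_t=(\kappa_tX_t+2\eta_t\mathfrak s(X_t,t))\,dt+\sqrt{2\eta_t}\,dB_t,\qquad \kappa_t=\dot\alpha_t/\alpha_t,\quad \eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t).$$

Set $1/\tau=\delta^2+\beta_t^2/\alpha_t^2$ and $\theta_\tau=\tau X_t/\alpha_t$. Since $\dot\tau=2\eta_t\tau^2/\alpha_t^2$, every choice of $(\alpha,\beta)$ gives the same controlled process

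$$d\theta_\tau=\big(m(\theta_\tau,\tau)+u(\theta_\tau,\tau)\big)d\tau+dW_\tau,\qquad\theta_0=0,\qquad X_1=\theta_T/T.\tag{2}$$

Here

$$\Lambda(\theta,\tau)=\log\int e^{\langle\theta,y\rangle-\tau|y|^2/2}\mu(dy),\qquad m=\nabla\Lambda,\qquad A=\nabla^2\Lambda .$$

Controls and regression targets are divided by $\sqrt{\dot\tau}$, so the control cost and the loss are unchanged.

Write $\mathbb P^u$ for the law of (2), and $\mathbb P=\mathbb P^0$. This is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Under $\mathbb P$ we may write $\theta_\tau=\tau Y+B_\tau$, with $Y\sim\mu$ independent of a Brownian motion $B$. The denoiser $m$ and its Jacobian $A\succeq0$ are the mean and covariance of $Y$ given $\theta_\tau$. The density of $\mathbb P$ with respect to Wiener measure is $e^{\Lambda(\theta_T,T)}$. A subscript $\tau$ means evaluation at $(\theta_\tau,\tau)$.

### 2.2 The control problem and the lean adjoint

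Rewards are smooth with bounded derivatives of all orders, and $|r|\le R$, $|\nabla r|\le L$. Controls are smooth, grow at most linearly, and have derivatives of polynomial growth. The denoiser $m$ has these properties because $\mu$ is subgaussian. The value of $u$ is

$$V^u(\theta,s)=\mathbb E^u\Big[r(X_1)-\tfrac12\int_s^T|u_\tau|^2d\tau\;\Big|\;\theta_s=\theta\Big].$$

By local Schauder estimates, $V^u$ is a smooth solution of its backward equation, with derivatives of polynomial growth.

The optimal control is $u^*=\nabla\varphi$, where $\varphi=\log\mathbb E[e^{r(X_1)}\mid\theta_\tau]=V^{u^*}$. Memorylessness gives

$$d\mathbb P^{u^*}/d\mathbb P=e^{r(X_1)}/\mathbb Ee^{r(X_1)},\tag{3}$$

which implies (1). We call $u$ a *tilting control* if it is optimal for some reward with the same bounds $R$ and $L$. Examples are $0$, $u^*$, and the optimal controls for $\lambda r$ with $0\le\lambda\le1$.

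Let $\partial_\tau M_{s,\tau}=A_\tau M_{s,\tau}$ with $M_{s,s}=I$. With its sign reversed, the lean adjoint is

$$\xi_s=T^{-1}M_{s,T}^\top\nabla r(\theta_T/T).\tag{4}$$

Adjoint Matching uses the loss $\frac12\int_0^T|u_s-\xi_s|^2ds$, with no gradient taken through the trajectory or the target. Thus $u$ is a *critical point* if

$$\mathbb E^u\int\langle v_s,u_s-\xi_s\rangle\,ds$$

converges absolutely and vanishes for every smooth compactly supported field $v$. Following Domingo-Enrich, Du and Albergo (2026), we measure the noise of a target by

$$\operatorname{Var}_u(\xi)=\mathbb E^u\int_0^T\big|\xi_s-\mathbb E^u[\xi_s\mid\theta_s]\big|^2ds.$$

## 3 The lean adjoint under the manifold hypothesis

### 3.1 The exponential variance problem

Suppose $\theta_\tau/\tau$ stays near a point with two nearest neighbors in the data. The denoiser is then undecided, $A_\tau$ has an eigenvalue of order one, and $M$ grows exponentially. Such trajectories are exponentially rare. The next result compares the two rates.

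**Proposition 1 (Moments of the lean adjoint).** *Let $K$ be compact, and let $x_0$ have exactly two nearest points $y_\pm$ in $K$, at distance $\rho$. Write $y_+-y_-=2be$ with $b>0$ and $|e|=1$, and assume $\langle\nabla r(x_0),e\rangle\ne0$. For $p\ge1$, define $k>0$ by $k(k+1)=2p$.*

*For every $\varepsilon>0$ there is a Hausdorff neighborhood of $K$ such that, for every $\mu$ whose support belongs to it and for $u\in\{0,u^*\}$,*

$$\liminf_{\delta\to0}\ \delta^2\log\int_0^1\mathbb E^u|\xi_s|^p\,ds\ \ge\ \tfrac12(k^2b^2-\rho^2)-\varepsilon .$$

For $p=2$ we have $k^2=(9-\sqrt{17})/2>2$. The exponent is therefore positive whenever $y_\pm$ subtend an obtuse angle at $x_0$. Nontrivial topology forces such an angle.

The *reach* of $K$ is the distance from $K$ to the set of points with more than one nearest point in $K$. It is positive for compact smooth submanifolds.

**Theorem 1 (Exponential variance is generic).** *Fix a compact smooth manifold, with or without boundary, that is not contractible. Fix a reward that is not constant on any open set. There is an open dense set of smooth embeddings of the manifold in $\mathbb R^d$ with the following property. If $K$ is the image and $\mu$ is any distribution with support $K$, then for $u\in\{0,u^*\}$ and all small $\delta$,*

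$$\operatorname{Var}_u(\xi)\ \ge\ \exp\Big(\frac{\operatorname{reach}(K)^2}{10\,\delta^2}\Big).$$

The theorem covers every closed manifold of positive dimension. It applies both at initialization and at the optimum.

### 3.2 The loss of the critical point

Theorem 1 is driven by rare trajectories, so one might hope that missing them is harmless. In fact they can carry a nonvanishing part of the mean.

The base process (2) does not depend on $\delta$ and is defined for all $\tau\ge0$. At $\delta=0$ the sample is $Y=\lim\theta_\tau/\tau$, and (3) holds with $X_1=Y$. The lean adjoint is the almost sure limit of (4) as $T\to\infty$. Existence of this limit is part of what it means to be a critical point.

**Definition 1 (Bottleneck).** Distinct points $y_\pm$ of a closed submanifold $K\subset\mathbb R^d$ form a *bottleneck* if they are the only nearest points in $K$ to their midpoint, and $(y_+,y_-)$ is a nondegenerate local minimum of $|y-y'|^2$ on $K\times K$.

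The waist of a peanut-shaped curve is an example. Bottlenecks persist under small smooth perturbations.

**Theorem 2 (Bottlenecks destroy the critical point).** *Let $\mu$ have a smooth positive density on a closed submanifold with a bottleneck $y_\pm$, and let $r(y_+)\ne r(y_-)$. At $\delta=0$, the optimal control is not a critical point of Adjoint Matching.*

The reason is that, with the noise fixed, the map from an intermediate state to the final sample jumps across the bottleneck. The true gradient includes this jump, and the lean adjoint does not.

This differs from the familiar blindness of gradients to the weights of disconnected modes. When $K$ is connected, $\nabla r$ determines $r|_K$ up to a constant, and $\mu$ satisfies a log-Sobolev inequality.

Theorem 2 allows two kinds of failure: the mean of the lean adjoint may be wrong, or it may not exist. In the following example it exists and is wrong, and the effect is visible for $\delta>0$.

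**Proposition 2 (Three quarters of a circle).** *Let $\mu$ be uniform on $\{(\cos\psi,\sin\psi):|\psi|\le3\pi/4\}$, and let $r(x)=\operatorname{sign}(x_2)$ for $|x_2|\ge1/10$.*

*(a) At $\delta=0$ the lean adjoint exists and is integrable. Its mean $\bar u(\theta)=\mathbb E^{u^*}[\xi_s\mid\theta_s=\theta]$ and the optimal control $u^*(\theta)$ do not depend on $s$, and they differ for almost every $\theta$.*

*(b) Fix $(\theta,s)$. Let $\delta\to0$ and $n\to\infty$ with $n\le\exp(1/(300\delta^2))$. Draw $n$ independent trajectories from $(\theta,s)$ under the optimal control for noise floor $\delta$. The average of their lean adjoints converges in probability to $\bar u(\theta)$, while that control converges at $(\theta,s)$ to $u^*(\theta)$.*

For fixed $\delta>0$ and compact support, these results do not contradict the critical point theorem of Domingo-Enrich et al. (2024, Prop. 7). They show that the expectation in that theorem can take exponentially many samples to observe.

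## 4 Capped Adjoint Matching

### 4.1 The capped adjoint

Fix a width $\gamma\ge0$. If $\mu$ is $\gamma^{-2}$-strongly log-concave, then $A_\tau\preceq c_\tau I$, where $c_\tau=\gamma^2/(1+\gamma^2\tau)$. For general $\mu$ we cap the spectrum of $A_\tau$ at this level and account for the surplus by a likelihood ratio. Define

$$S_\tau=(A_\tau-c_\tau I)_+,\qquad\partial_\tau N_{s,\tau}=(A_\tau-S_\tau)N_{s,\tau},\qquad N_{s,s}=I,$$

and the scalar residual

$$\Delta=r(X_1)-\int_0^T\langle u_\tau,dW_\tau\rangle-\tfrac12\int_0^T|u_\tau|^2d\tau=r(X_1)-\log\frac{d\mathbb P^u}{d\mathbb P}.$$

With $(\nabla u)_{ij}=\partial_ju_i$, the **capped adjoint** is

$$\xi^{\rm cap}_s=\frac{N_{s,T}^\top\nabla r(X_1)}T+\int_s^TN_{s,\tau}^\top S_\tau u_\tau\,d\tau+\Delta\int_s^TN_{s,\tau}^\top\big(S_\tau+\nabla u_\tau^\top\big)\,dW_\tau.\tag{5}$$

> **Algorithm 1: one iteration of Capped Adjoint Matching, with step size $h$.**
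>
> 1. Simulate (2), store the noise increments, and compute $\Delta$.
> 2. Set $\xi_T=\nabla r(X_1)/T$. Going backwards, put
> $$\xi_\tau=\xi_{\tau+h}+h(A_\tau-S_\tau)\xi_{\tau+h}+hS_\tau u_\tau+\Delta(S_\tau+\nabla u_\tau^\top)(W_{\tau+h}-W_\tau).$$
> 3. Freeze the states and targets, and take a gradient step on $\frac h2\sum_\tau|u(\theta_\tau,\tau)-\xi_\tau|^2$.

Each trajectory uses one evaluation of $(r,\nabla r)$. The cost of capping is measured by

$$\mathcal M(u)=\int_0^T\tau(1+\gamma^2\tau)\,\mathbb E^u\operatorname{tr}(S_\tau^2)\,d\tau .$$

**Theorem 3 (Guarantees for the capped adjoint).**

*(a) For every control $u$, $\mathbb E^u[\xi^{\rm cap}_s\mid\theta_s]=\nabla V^u(\theta_s,s)$. The only critical point of the resulting loss is $u^*$.*

*(b) For every tilting control $u$, we have $\mathcal M(u)\le e^{2R}\mathcal M(0)$ and*

$$\sqrt{\operatorname{Var}_u(\xi^{\rm cap})}\le(1+3R)\Big(L\sqrt{\gamma^2+\delta^2}+(1+4\sqrt R)\sqrt{\mathcal M(u)}\Big).$$

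By (a), the expected update equals that of basic Adjoint Matching, which is the exact gradient of the control objective (Domingo-Enrich et al., 2024, Prop. 2).

Applying $S_\tau$ to a vector requires a matrix function of the denoiser Jacobian. It may be approximated without bias. The proof of (a) works for any adapted symmetric $S$ that has all moments and makes $A-S$ bounded above.

### 4.2 The cost of capping is information

We call a distribution $\gamma^{-2}$-strongly log-concave if it is $e^{-|y|^2/(2\gamma^2)}$ times a log-concave measure on an affine subspace. Point masses and Gaussians with covariance at most $\gamma^2I$ are included.

**Theorem 4 (Mixtures of strongly log-concave distributions).** *Let $Z$ be any random variable such that $Y$ given $Z$ is $\gamma^{-2}$-strongly log-concave. Let $\mathcal I(\tau)$ be the mutual information between $Z$ and $\theta_\tau$ under the base process, and put*

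$$\mathcal J=\int_0^T(1+\gamma^2\tau)\,d\mathcal I(\tau).$$

*For every integer $\ell\ge1$,*

$$\mathcal M(0)\le18\,\ell^2\mathcal J+6\cdot3^{-\ell}\,d\,\gamma^2/\delta^2 .$$

*If the components are Gaussian, with possibly different and singular covariances, then $\mathcal M(0)\le10\,\mathcal J$.*

The algorithm does not use $Z$, so the bound holds for the best decomposition. Combining Theorems 3 and 4 gives, at every tilting control,

$$\operatorname{Var}_u(\xi^{\rm cap})\le C_R\Big(L^2(\gamma^2+\delta^2)+\log^2\!\big(e+d\gamma^2/\delta^2\big)\,\mathcal J+1\Big),\tag{6}$$

where $C_R$ depends only on $R$. For Gaussian components, the logarithm and the additive constant can be dropped. We note three consequences.

- **Arbitrary mixtures.** If $Z$ has entropy $H(Z)$, then $\mathcal J\le(1+\gamma^2/\delta^2)H(Z)$, wherever the components are placed.
- **Separated modes.** Splitting the integral at $\tau=\gamma^{-2}$ gives $\mathcal J\le2H(Z)+(\gamma/\delta)^2H(Z\mid\theta_{1/\gamma^2})$. The second term is negligible when the mode is identified with high confidence at noise level $\gamma$.
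- **Manifolds.** Take $Z=Y$ and $\gamma=\delta$. If $n_\delta$ balls of radius $\delta$ cover the support, conditioning on the ball that contains $Y$ gives $\mathcal I(T)\le\log n_\delta+\frac12$. So in every case of Theorem 1, the capped adjoint has variance $O(\log(1/\delta))$.

### 4.3 A lower bound for all unbiased targets

Call a target *local* if it depends on the reward only through its germ at $X_1$. It may depend arbitrarily on $\mu$, on the trajectory, and on extra randomness.

**Proposition 3 (The entropy must be paid).** *Let $\mu$ be a finite mixture whose components have supports at positive distance from each other, and let $Z$ be the component label. There is a finite family of rewards with $R=1$, independent of $\delta$, with the following property. Every local target $\xi$ that satisfies $\mathbb E[\xi_s\mid\theta_s]=\nabla V^0(\theta_s,s)$ on this family obeys*

$$\liminf_{\delta\to0}\ \max_r\ \operatorname{Var}_0(\xi)\ge2H(Z)-1.$$

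For such mixtures, whenever $H(Z)\ge1$ and $\mathcal J=O(H(Z))$, the information term in (6) is therefore optimal up to the logarithmic factor. For Gaussian components it is optimal up to a constant.

## 5 Related work

**Theory of Adjoint Matching.** Domingo-Enrich et al. (2024) introduced the memoryless formulation and the lean adjoint, and they clip large loss terms in practice. Domingo-Enrich and Han (2026) derive the critical point theorem from the maximum principle, under regularity assumptions that exclude manifold data at $\delta=0$. The closest variance result is that of Domingo-Enrich, Du and Albergo (2026, Sec. 3), which corresponds to $S=0$. Bergmeister et al. (2026) replace reward gradients by REINFORCE terms and compare the variances of several estimators numerically.

**Mixed pathwise and likelihood-ratio estimators.** Damping a Jacobian and compensating with a stochastic integral goes back to the formula of Bismut (1984) and Elworthy and Li (1994). Fang and Giles (2020) and Ni (2025) use scalar damping for unstable diffusions, and Ni gives an adjoint form. Domingo-Enrich et al. (2023) use learned reparameterization matrices. The residual $\Delta$ is the one in the log-variance loss (Nüsken and Richter, 2021). Theorem 3(a) is an instance of these ideas. What we add is the spectral choice of damping, which leaves the stable directions untouched, and its analysis.

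**Failure of pathwise gradients.** Suh et al. (2022) describe how near-discontinuities in a simulator make sample averages look biased. Caffarelli (1992) showed that optimal transport onto a connected nonconvex set can be discontinuous. Theorem 2 finds a related jump in the diffusion sampler.

**Stochastic localization.** The matrix $M$ is, up to scaling, the derivative of the Brownian transport map. Mikulincer and Shenfeld (2021) bound this derivative from above for log-concave and related targets. The link between Appell tensors and cumulants used in Lemma 1 is classical, and it features in recent work on the Kannan–Lovász–Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026). We need only its elementary direction.

## 6 Conclusion

The lean adjoint is reliable for strongly log-concave data, but its variance is exponential for generic non-contractible manifolds, and bottlenecks destroy its critical point. Capping the denoiser Jacobian gives an unbiased target whose additional variance is governed by the information needed to choose a mode.

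Our results concern exact scores in continuous time, and we report no experiments. The upper bound covers tilting controls rather than every possible training iterate. It counts trajectories and reward queries rather than Jacobian products. We do not know whether the factor $e^{2R}$ in Theorem 3(b) can be made polynomial, or whether another label-free target avoids the weight $1+\gamma^2\tau$.

## A Proofs of Section 3.1: exponential variance

### A.1 Proof of Proposition 1

By (3), $d\mathbb P^{u^*}/d\mathbb P\ge e^{-2R}$, so it suffices to treat $u=0$. Choose coordinates with $x_0=0$ and $e=e_1$. Then $\langle e,y_\pm\rangle=\pm b$. Put $\omega(w)=b^2\operatorname{sech}^2(bw_1)$ and $Q=[-D,D]^d$.

**An eigenvalue.** By the Feynman–Kac formula,

$$\mathbb E\Big[e^{p\int_0^T\omega(B_\tau)d\tau};\ B_\tau\in Q\text{ for all }\tau\le T\Big]=e^{(\lambda_D+o(1))T},\tag{7}$$

where $\lambda_D$ is the top Dirichlet eigenvalue of $\frac12\nabla\!\cdot\!\nabla+p\omega$ on $Q$. The Pöschl–Teller ground state $f(w_1)=\operatorname{sech}^k(bw_1)$ satisfies $\frac12f''+p\omega f=\frac12k^2b^2f$. Using cutoffs of $f$ in the Rayleigh quotient, fix $D$ with $\lambda_D\ge\frac12k^2b^2-\varepsilon/2$.

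Write $v=(v_1,v_\perp)$. Fix $\kappa\in(0,1)$ and $c>0$ such that $|\langle\nabla r(x),v\rangle|\ge cv_1$ whenever $|x|\le\kappa$ and $|v_\perp|\le\kappa v_1$. Below, $\eta>0$ is small in terms of these choices, and $C$ does not depend on $\eta$, $\mu$ or $T$.

**Two clusters.** Let $U_\pm$ be the open balls of radius $\eta$ about $y_\pm$. Choose $\zeta\in(0,\eta)$ so that every nearest point of every $x$ with $|x|\le2\zeta$ lies in $U_+\cup U_-$.

The nearest points of $\pm\zeta e$ lie in $U_\pm$. Indeed, $|y-\zeta e|\le|y_+-\zeta e|$ and $|y|\ge|y_+|$ force $\langle e,y\rangle\ge b$, and the other sign is symmetric.

By compactness, both properties hold on a Hausdorff neighborhood of $K$. Let the support of $\mu$ belong to it. The posterior at $\theta=\tau x$ is proportional to $e^{-\tau|x-y|^2/2}\mu(dy)$. As $\tau\to\infty$ it concentrates on $U_+\cup U_-$, uniformly for $|x|\le2\zeta$. For $x=\pm\zeta e$ it concentrates on $U_\pm$.

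Let $2\phi(\theta,\tau)$ be the logarithm of the ratio of the posterior masses of $U_+$ and $U_-$. Differentiating under the integrals gives, everywhere,

$$|\nabla\phi-be|\le\eta,\qquad|\partial_\tau\phi|\le\rho\eta .$$

Hence, for $\tau$ beyond some $\tau_0\ge1$, there is a unique $z(\tau)\in(-\zeta\tau,\zeta\tau)$ with $\phi(z(\tau)e,\tau)=0$, and $|z'|\le C\eta$. Extend $z$ linearly on $[0,\tau_0]$ with $z(0)=0$.

Take $\tau_0$ large. For $\tau\ge\tau_0$ and $\theta=z(\tau)e+w$ with $w\in Q$, we have $|\theta/\tau|\le2\zeta$ and $|\phi-bw_1|\le C\eta$. A law on $\{y_+,y_-\}$ with log-odds $2\phi$ has covariance $b^2\operatorname{sech}^2(\phi)\,ee^\top$. Therefore

$$\|A(\theta,\tau)-\omega(w)ee^\top\|\le C\eta.\tag{8}$$

**Growth.** Let $\Omega$ be the event that $w_\tau=\theta_\tau-z(\tau)e$ stays in $Q$ on $[0,T]$. Put $v=M_{\tau_0,\tau}e$. On $\Omega$, whenever $|v_\perp|=\kappa v_1$, (8) gives

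$$(\kappa v_1-|v_\perp|)'\ge\big(\kappa\min_Q\omega-4C\eta\big)v_1>0 .$$

So $v$ stays in the cone $|v_\perp|\le\kappa v_1$, where $v_1'\ge(\omega(w_\tau)-2C\eta)v_1$. Also, $|\xi_s|$ is nonincreasing in $s$, because $\xi'=-A\xi$. Thus on $\Omega$, for $s\le1$,

$$|\xi_s|\ge|\langle\xi_{\tau_0},e\rangle|\ge\frac cT\exp\Big(\int_{\tau_0}^T\omega(w_\tau)\,d\tau-2C\eta T\Big).\tag{9}$$

**Probability.** Restricting the integral in $\Lambda$ to $U_+$ gives $\Lambda(\theta_T,T)\ge-(\rho^2/2+C\eta)T$ on $\Omega$, for large $T$.

Let $F\ge0$ be an even functional of the path. The Cameron–Martin formula and the symmetry $B\mapsto-B$ give

$$\mathbb EF(B-ze)=e^{-\frac12\int z'^2}\,\mathbb E\Big[F(B)\cosh\int z'\,dB^1\Big]\ge e^{-C\eta T}\,\mathbb EF(B).$$

Apply this to the functional in (7), and use (9) and the density $e^{\Lambda(\theta_T,T)}$. Uniformly in $s\le1$,

$$\liminf_{T\to\infty}T^{-1}\log\mathbb E|\xi_s|^p\ge\lambda_D-\rho^2/2-C\eta .$$

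Taking $\eta$ small finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $K$ be the image of any embedding. We use the isotopy lemma (Grove, 1993; Chazal et al., 2009): if no $x\notin K$ lies in the convex hull of its nearest points in $K$, then the sets $\{\operatorname{dist}(\cdot,K)\le t\}$, $t>0$, are all homeomorphic.

For $t\ge\operatorname{diam}K$ this set is star-shaped, and for small $t$ it retracts onto $K$. Since $K$ is not contractible, some $x_0\notin K$ lies in the convex hull of its nearest points. Two of these points then satisfy $\langle y_+-x_0,y_--x_0\rangle<0$.

Let $\chi$ be smooth and compactly supported, with values in $[0,1]$, and equal to $1$ exactly at $y_\pm$. For small $t>0$, the map $x\mapsto x_0+(1-t\chi(x))(x-x_0)$ is a diffeomorphism close to the identity. After applying it, $x_0$ has exactly two nearest points, at the same obtuse angle. Since $\nabla r\ne0$ on a dense set, a small rigid motion also arranges $\langle\nabla r(x_0),e\rangle\ne0$.

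Hence a dense set of embeddings satisfies the hypotheses of Proposition 1 with $b^2>\rho^2/2$. For these embeddings and $p=2$,

$$\tfrac12(k^2b^2-\rho^2)>\tfrac{5-\sqrt{17}}8\,\rho^2>0.109\,\rho^2 .$$

Let $K'$ lie in the neighborhood built in Appendix A.1. By connectedness, some point of $[-\zeta e,\zeta e]$ has nearest points in both $U_+$ and $U_-$. So $\operatorname{reach}(K')\le\rho+2\eta$. For small $\varepsilon$ and $\eta$, the exponent exceeds $\operatorname{reach}(K')^2/10$. The union of these neighborhoods gives an open dense set of embeddings.

It remains to subtract the mean. For $u\in\{0,u^*\}$, identity (17) below with $S=0$ gives $\mathbb E^u[\xi_s\mid\theta_s]=\nabla V^u$. The quantity $\mathbb E^u\int|\nabla V^u|^2$ equals $\operatorname{Var}r(X_1)\le R^2$ for $u=0$. It equals $2\,\mathrm{KL}(\mathbb P^{u^*}\|\mathbb P)\le4R$ for $u=u^*$. Both are negligible. ∎

## B Proofs of Section 3.2: the loss of the critical point

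Put $f=e^r$ and $h(\theta,\tau)=\mathbb E[f(Y)\mid\theta_\tau=\theta]$. Then $u^*=\nabla h/h$, and $\nabla h=\operatorname{Cov}(Y,f(Y)\mid\theta_\tau=\theta)$ is bounded. Also put

$$\Xi_s=f(Y)\,\xi_s=\lim_{T\to\infty}T^{-1}M_{s,T}^\top\nabla f(\theta_T/T).$$

### B.1 Proof of Theorem 2

Suppose $u^*$ is a critical point. By (3), $\mathbb E[|\Xi_s|\mid\theta_s=\theta]$ is locally integrable in $(\theta,s)$, and

$$\mathbb E[\Xi_s\mid\theta_s=\theta]=\nabla h(\theta,s)\quad\text{for almost every }(\theta,s).\tag{10}$$

By Fubini's theorem, there are arbitrarily large $s$ such that these statements hold in $\theta$ at all the times $s,s+1,s+2,\dots$. We will get a contradiction for such $s$.

**Local geometry.** Choose coordinates with $y_\pm=\pm be$ and $e=e_1$. Let $K_\pm$ be small closed neighborhoods of $y_\pm$ in $K$. Choose them so that $(y_+,y_-)$ is the only minimizer and the only critical point of $|y-y'|^2$ on $K_+\times K_-$.

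For $x=(1-t)y_++ty_-$ with $0\le t\le\frac12$,

$$|y-x|^2=(1-t)|y-y_+|^2+t|y-y_-|^2+\text{const}.$$

So $y_+$ is the unique minimizer on $K_+$, and it is nondegenerate. It follows that the nearest-point maps $\pi_\pm$ onto $K_\pm$ are smooth near the segments $[0,y_\pm]$. For $x\in(0,y_\pm]$, the point $y_\pm$ is also the unique nearest point in all of $K$.

Fix a small $\zeta>0$. Laplace's method gives three facts.

1. For $|x|\le2\zeta$, $m(\tau x,\tau)$ is within $C\tau^{-1/2}$ of the segment $[\pi_-x,\pi_+x]$.
2. On a neighborhood $O_\pm$ of $[\pm\zeta e,y_\pm]$,
$$m(\tau x,\tau)=\pi_\pm x+O(\tau^{-1/2}),\qquad\|A(\tau x,\tau)\|\le\frac{1+C|x-\pi_\pm x|}\tau+C\tau^{-3/2}.$$
Here we use that the Hessian of $\frac12|y-x|^2$ on $K$ at $\pi_\pm x$ is uniformly positive and equals $I+O(|x-\pi_\pm x|)$.
3. For $\theta\in Q=[-1,1]^d$ and $s\to\infty$, the posterior at $(\theta,s)$ concentrates at $y_\pm$, with both weights bounded below.

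By the third fact and $f(y_+)\ne f(y_-)$,

$$\liminf_{s\to\infty}\Big|\int_Q\langle\nabla h(\theta,s),e\rangle\,d\theta\Big|>0.\tag{11}$$

Start the base process at time $s$ from every $\theta\in Q$, using the same noise $W$. Let $\nu$ be the first integer $n\ge1$ such that $|W_\tau-W_s|>\tau^{3/4}$ for some $\tau\in[s,s+n]$. It does not depend on $\theta$.

**Large noise contributes little.** The Markov property and (10) give, for almost every starting point,

$$\mathbb E[\Xi_s;\nu=n]=\mathbb E\big[M_{s,s+n}^\top\nabla h(\theta_{s+n},s+n);\nu=n\big].$$

Since $A\succeq0$, all singular values of $M$ are at least one, so $\|M\|\le\det M$. The flow is a diffeomorphism with Jacobian $M$, and its drift is bounded. The volume of the image of $Q$ therefore satisfies

$$\int_Q\det M_{s,s+n}\,d\theta\le(Cn)^d$$

for every noise path. The Gaussian maximal inequality gives $\mathbb P(\nu=n)\le Ce^{-c\sqrt{s+n}}$. Hence

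$$\int_Q\big|\mathbb E[\Xi_s;\nu<\infty]\big|\,d\theta\le C\sum_{n\ge1}n^de^{-c\sqrt{s+n}}\longrightarrow0\quad(s\to\infty).\tag{12}$$

**Small noise lands near the bottleneck.** Fix a noise path with $\nu=\infty$. Put $z_\tau=(\theta_\tau-W_\tau+W_s)/\tau$. Then $z_s=O(1/s)$, $|z_\tau-\theta_\tau/\tau|\le\tau^{-1/4}$, and $\tau z'=m_\tau-z$. Let $\tau_*=\inf\{\tau:|z_\tau|>\zeta\}$.

On the ball $|z|\le\zeta$, define $d_\pm=|z-\pi_\pm z|$, $n_\pm=\nabla d_\pm$, and $\Psi=d_++d_--2b$. The triangle inequality shows that $\Psi\ge0$, with equality only on $[y_-,y_+]$. If $\nabla\Psi=n_++n_-=0$, then $(\pi_+z,\pi_-z)$ is a critical pair, so $\Psi=0$.

Before $\tau_*$, the first Laplace fact gives

$$\tau z'=-wd_+n_+-(1-w)d_-n_-+O(\tau^{-1/4})$$

for some $w\in[0,1]$. Since $\langle\nabla\Psi,n_\pm\rangle=\frac12|\nabla\Psi|^2$,

$$\frac d{d\tau}\Psi(z_\tau)\le-\frac c\tau|\nabla\Psi(z_\tau)|^2+C\tau^{-5/4}.$$

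Thus $\Psi\le Cs^{-1/4}$ up to $\tau_*$, and $\int^{\tau_*}|\nabla\Psi|^2\,d\tau/\tau$ is bounded. If $\tau_*$ is large, then $|\nabla\Psi|$ is small at some time in $[\sqrt{\tau_*},\tau_*]$. By compactness $\Psi$ is small at that time, and it stays small until $\tau_*$.

Consequently, if $\tau_*<\infty$, then $z_{\tau_*}=\pm\zeta e+o(1)$. Here and in the next paragraph, $o(1)$ is uniformly small for large $s$, and it also tends to zero as $\tau_*\to\infty$ with $s$ fixed.

After $\tau_*$, write $\pi=\pi_\pm$ and use the second Laplace fact while $z\in O_\pm$. Since $D\pi(z)(\pi z-z)=0$, we get $(\pi z)'=O(\tau^{-5/4})$ and

$$z_\tau-\pi z_\tau=\frac{\tau_*}\tau\,(z_{\tau_*}-\pi z_{\tau_*})+O(\tau^{-1/4}).$$

So $z$ stays within $o(1)$ of $[\pm\zeta e,y_\pm]$ and never leaves $O_\pm$. It converges to a point $Y=y_\pm+o(1)$. Moreover, $\|A_\tau\|\le1/\tau+C\tau_*/\tau^2+C\tau^{-5/4}$. Hence $\sup_T\|M_{s,T}\|/T$ is bounded in terms of $\tau_*$.

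**The lean adjoint misses the jump.** Keep the noise fixed, and let the starting point move along a line through $Q$ parallel to $e$, with parameter $t\in[-1,1]$. The set $G=\{t:\tau_*<\infty\}$ is relatively open, and $\tau_*$ is locally bounded on it.

As $t$ approaches a point outside $G$, we have $\tau_*\to\infty$. Otherwise the previous display and continuity of the flow would force the limiting trajectory to exit as well.

On $G$, define $F(t)=f(Y)-f(y_\pm)$, with the sign given by the side of exit. Set $F=0$ off $G$. Then $F$ is continuous, and $|F|\le\varepsilon_s$ for deterministic numbers $\varepsilon_s\to0$.

For each fixed starting point, $\theta_\tau/\tau$ converges to a point of $K$ almost surely. So for almost every noise path and line, $G$ has full measure. For almost every noise path and line, $\Xi_s$ also exists almost everywhere on the line and is integrable on it.

On compact subsets of $G$, the derivatives of $t\mapsto f(\theta_T/T)$ are bounded uniformly in $T$. By dominated convergence, $F$ is locally Lipschitz on $G$ with $F'=\langle\Xi_s,e\rangle$. Summing over the components of $G$ gives

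$$\int_{-1}^1\langle\Xi_s,e\rangle\,dt=F(1)-F(-1).$$

Integrating over the lines and the noise,

$$\Big|\int_Q\mathbb E[\langle\Xi_s,e\rangle;\nu=\infty]\,d\theta\Big|\le2^d\varepsilon_s.\tag{13}$$

Together, (10), (12) and (13) contradict (11). ∎

### B.2 Proof of Proposition 2

On the arc $K$ we have $\Lambda(\theta,\tau)=\Lambda_0(\theta)-\tau/2$. So $m$, $A$ and $h$ do not depend on time, and $\operatorname{tr}A=1-|m|^2$. The matrix $A$ is positive definite. The function $\Lambda_0$ is bounded below, because $0$ is interior to the convex hull of $K$.

As $|\theta|\to\infty$, the posterior concentrates at one point unless $\theta/|\theta|$ approaches $-e_1$. In that case it concentrates on the two endpoints, which are $\sqrt2$ apart. Thus $\{\operatorname{tr}A\ge0.6\}$ is compact, and $A\to0$ at infinity outside any cone about $-e_1$.

Let $K_0=\{y\in K:y_1\ge0.9\}$. Condition on $\theta_s=\theta$ and $Y=y\in K_0$. After shifting time, the path is $\theta_t=\theta+ty+B_t$. Write $\mathcal L$ for its generator and $M_t$ for its Jacobian. All constants are uniform in $y$ and $\theta$.

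**A supersolution.** For $0<a<1$, let $F=\exp(-a\Lambda_0-\langle y,\cdot\rangle)$. Direct differentiation gives

$$-\mathcal LF/F=\tfrac12(1-a^2)+\tfrac12a(1+a)\operatorname{tr}A .$$

With $a=1-\epsilon$, the right side is at least $\operatorname{tr}A+\epsilon(1-\epsilon/2-\frac32\operatorname{tr}A)$. Where $\operatorname{tr}A\le0.6$, the bracket is at least $0.1-\epsilon/2$. On the remaining compact set, $\operatorname{tr}A-\|A\|$ has a positive minimum. So for small $\epsilon$ there are $p>1$ and $c>0$ with

$$(\mathcal L+p\|A\|)F\le-cF .$$

In the cone $|\theta/|\theta|+e_1|\le0.05$ we have $\Lambda_0\le0.76|\theta|$ and $-\langle y,\theta\rangle\ge0.85|\theta|$, so $F\ge1$. Hence, for each $\varepsilon>0$, $F$ has a positive lower bound on $\{p\|A\|>\varepsilon\}$.

For large $C_\varepsilon$, the function $U=1+C_\varepsilon F$ therefore satisfies $(\mathcal L+p\|A\|)U\le\varepsilon U$. The associated nonnegative supermartingale gives

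$$\mathbb E\exp\Big(p\int_0^t\|A\|\Big)\le U(\theta)e^{\varepsilon t}\le C'_\varepsilon e^{|\theta|+\varepsilon t}.\tag{14}$$

**An integrable bound for the Jacobian.** Let $\nu$ be the least integer $\nu\ge1+20|\theta|$ such that $|B_t|\le t/20$ for all $t\ge\nu$. Apart from its smallest possible value, $\mathbb P(\nu=j)\le Ce^{-cj}$.

For $t\ge\nu$ we have $|\theta_t-ty|\le t/10$. Laplace's method on the circle gives $A(\theta_t)=\Pi/t+E_t$, where $\Pi=I-yy^\top$ and

$$\|E_t\|\le C\big(t^{-3/2}+(|\theta|+|B_t|)t^{-2}\big).$$

Therefore

$$J_*:=\sup_{t\ge1}\frac{\|M_t\|}t\le C\exp\Big(\int_0^\nu\|A\|\Big)\exp\Big(C\int_1^\infty|B_t|\,t^{-2}dt\Big).$$

The last factor has all moments. For $1<p'<p$, Hölder's inequality and (14) give, with $\varepsilon$ small,

$$\mathbb E\exp\Big(p'\int_0^\nu\|A\|\Big)\le\sum_j\big(C'_\varepsilon e^{|\theta|+\varepsilon j}\big)^{p'/p}\,\mathbb P(\nu=j)^{1-p'/p}\le Ce^{3|\theta|/2}.$$

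A second use of Hölder's inequality yields

$$\mathbb EJ_*\le Ce^{3|\theta|/2}.\tag{15}$$

The derivative $(\Pi M_t/t)'=\Pi E_tM_t/t$ is integrable. Also $((I-\Pi)M_t)'=(I-\Pi)E_tM_t$, so $(I-\Pi)M_t/t\to0$ by Kronecker's lemma. Hence $M_t/t$ converges.

Now drop the conditioning on $Y$ and return to the original time. If $|\theta_T/T-Y|\le1/10$ and $\nabla r(\theta_T/T)\ne0$, then $|Y_2|\le1/5$, so $Y\in K_0$. For $T\ge s+1$, the target (4) therefore satisfies

$$|\xi_s|\le LJ_*\mathbf 1_{\{Y\in K_0\}}\quad\text{on }\Omega_T=\{|\theta_T/T-Y|\le1/10\}.\tag{16}$$

So the limiting lean adjoint exists and is integrable. Its conditional law does not depend on $s$.

**The mean is wrong.** Take $\theta=-te_1$ with $t\to\infty$. The posterior tends to the uniform law on the two endpoints, so $u^*(\theta)\to(0,\tanh(1)/\sqrt2)$. Since $1/\sqrt2>0.7$, the posterior mass of $K_0$ is at most $Ce^{-1.6t}$. By (15), $|\bar u(\theta)|\le Ce^{-0.1t}\to0$.

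Thus $D=h(u^*-\bar u)=\nabla h-\mathbb E[\Xi_s\mid\theta_s=\cdot\,]$ is not identically zero. It grows at most exponentially. It also satisfies $D(\theta)=\mathbb E[M_t^\top D(\theta_t)]$ for the base process started at $\theta$. For the first term, differentiate $h(\theta)=\mathbb Eh(\theta_t)$. For the second, use the Markov property.

Hence $D$ solves the elliptic system $\frac12\sum_i\partial_i^2D+(\nabla D)m+AD=0$. The coefficients are analytic, so $D$ is analytic and its zero set is null. This proves (a).

**Sample averages.** For large $T$, the Gaussian tail gives $\mathbb P(\Omega_T^c\mid\theta_s=\theta)\le e^{-T/250}$. The optimal law has density at most $e^{2R}$, so all $n$ trajectories lie in $\Omega_T$ with probability tending to one.

By (15) and (16), the variables $\xi_s\mathbf 1_{\Omega_T}$ are uniformly integrable under the optimal laws, and their means tend to $\bar u(\theta)$. The weak law for uniformly integrable arrays gives the first claim of (b).

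Finally, given $\theta_s=\theta$ we have $X_1=(\theta+(T-s)Y+B_{T-s})/T$. Differentiating in $\theta$ shows that the optimal control equals

$$\frac{\mathbb E[(Y-m)f(X_1)+\nabla f(X_1)/T]}{\mathbb Ef(X_1)},$$

which tends to $\nabla h/h$. ∎

## C Proofs of Section 4: the capped adjoint

### C.1 Proof of Theorem 3

Since $0\preceq A-S\preceq c_\tau I$, we have $\|N_{s,\tau}\|\le(1+\gamma^2\tau)/(1+\gamma^2s)$. All other integrands have polynomial growth in $\theta$, so the stochastic integrals below are square-integrable martingales.

**Part (a).** Let $q=\nabla V^u$. The backward equation for $V^u$ and its gradient give

$$dV^u=\tfrac12|u|^2d\tau+\langle q,dW\rangle,\qquad dq=-\big(Aq+\nabla u^\top(q-u)\big)d\tau+\nabla q\,dW .$$

Applying the product rule to $N_{s,\tau}^\top q_\tau$,

$$q_s=\frac{N_{s,T}^\top\nabla r(X_1)}T+\int_s^TN^\top Su\,d\tau+\int_s^TN^\top(S+\nabla u^\top)(q-u)\,d\tau-\int_s^TN^\top\nabla q\,dW.\tag{17}$$

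The equation for $V^u$ also gives $\Delta=V^u(0,0)+\int_0^T\langle q-u,dW\rangle$. By the Itô isometry, the last term of (5) and the third term on the right of (17) have the same conditional expectation given the past at time $s$. This proves unbiasedness.

Thus $u$ is critical exactly when $u=q$. This holds for $u^*$. Conversely, if $u=q$, then $\Delta$ is constant. So $d\mathbb P^u/d\mathbb P\propto e^{r(X_1)}$, and $u=u^*$ by (3).

**Part (b).** Let $u=\nabla\varphi$ be optimal for the reward $\tilde r$. By (3), $d\mathbb P^u/d\mathbb P\le e^{2R}$, which gives $\mathcal M(u)\le e^{2R}\mathcal M(0)$. Also

$$|\Delta|=\big|r(X_1)-\tilde r(X_1)+\log\mathbb Ee^{\tilde r(X_1)}\big|\le3R .$$

Write $\|\cdot\|_2$ for the norm of $L^2(ds\otimes\mathbb P^u)$. Let $G_s$ and $P_s$ be the first two terms of (5), and let $\tilde G_s$ be $G_s$ with $\tilde r$ in place of $r$. Since $\int_0^\tau(1+\gamma^2s)^{-2}ds=\tau/(1+\gamma^2\tau)$,

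$$\|G\|_2^2,\ \|\tilde G\|_2^2\le L^2(\gamma^2+\delta^2),\qquad\int_0^TQ_s\,ds\le\mathcal M(u),$$

where $Q_s=\mathbb E^u\int_s^T\|N_{s,\tau}^\top S_\tau\|_F^2\,d\tau$. In particular, $\|\int_s^TN^\top S\,dW\|_2^2\le\mathcal M(u)$.

To bound $P$, fix $s$. Put $p_\tau=\int_s^\tau N^\top Su$ and $\mathcal E=\mathbb E^u\int_s^T|p|^2|u|^2d\tau$. The process $|p|^2(R-\varphi)$ starts at zero and is nonnegative. Moreover, $0\le R-\varphi\le2R$ and $d\varphi=\frac12|u|^2d\tau+\langle u,dW\rangle$. Itô's formula and Cauchy–Schwarz give $\frac12\mathcal E\le4R\sqrt{\mathcal EQ_s}$. Hence

$$\mathbb E^u|P_s|^2=2\,\mathbb E^u\int_s^T\langle p,N^\top Su\rangle\,d\tau\le2\sqrt{\mathcal EQ_s}\le16RQ_s ,$$

and $\|P\|_2\le4\sqrt{R\,\mathcal M(u)}$.

Finally, $\nabla u$ is symmetric, and (17) for the reward $\tilde r$ reads

$$\int_s^TN^\top\nabla u\,dW=\tilde G_s+P_s-u_s .$$

The left side has conditional mean zero, so its norm is at most $\|\tilde G+P\|_2$. Therefore

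$$\|\xi^{\rm cap}\|_2\le\|G\|_2+\|P\|_2+3R\big(\sqrt{\mathcal M(u)}+\|\tilde G\|_2+\|P\|_2\big),$$

which implies the stated bound. ∎

### C.2 Proof of Theorem 4

Let $m_z$ and $A_z=\nabla m_z$ be the posterior mean and covariance within component $z$. By Brascamp and Lieb (1976), this posterior satisfies a Poincaré inequality with constant $c=c_\tau\le1/\tau$.

**Lemma 1 (Derivatives of a component denoiser).** *For every unit vector $w$ and $j\ge1$,* $\|\nabla^j\langle w,m_z\rangle\|_F\le j!\,c^{(j+1)/2}$.

*Proof.* Take expectations under the component posterior. Define the Appell tensors

$$\mathcal A_j(y)=\nabla_a^j\big|_{a=0}\ \frac{e^{\langle a,y\rangle}}{\mathbb Ee^{\langle a,Y\rangle}}.$$

They have mean zero for $j\ge1$. For a symmetric tensor $F$, we have $\partial_i\langle F,\mathcal A_j\rangle=j\langle F(e_i,\cdot),\mathcal A_{j-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle F,\mathcal A_j\rangle^2\le(j!)^2c^j\|F\|_F^2$. Since

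$$\langle F,\nabla^j\langle w,m_z\rangle\rangle=\operatorname{Cov}\big(\langle w,Y\rangle,\langle F,\mathcal A_j(Y)\rangle\big),$$

the claim follows from Cauchy–Schwarz. ∎

**Reduction to differences of denoisers.** Write $A=\bar A+\Gamma$, where $\bar A=\mathbb E[A_Z\mid\theta_\tau]\preceq cI$ and $\Gamma=\operatorname{Cov}(m_Z\mid\theta_\tau)$. Weyl's inequality gives $\operatorname{tr}S^2\le\operatorname{tr}\Gamma^2$.

The I-MMSE identity (Guo et al., 2005) states that the derivative in $\tau$ of the mutual information between $Y$ and $\theta_\tau$ is $\frac12\mathbb E\operatorname{tr}A$. Applying it with and without conditioning on $Z$,

$$g(\tau):=\mathbb E\operatorname{tr}\Gamma=\mathbb E\operatorname{tr}A-\mathbb E\operatorname{tr}A_Z=2\mathcal I'(\tau).\tag{18}$$

Since $dm=A\,dW$, we have $(\mathbb E\operatorname{tr}A)'=-\mathbb E\operatorname{tr}A^2$. The same holds for $A_Z$. Hence

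$$g'=-\mathbb E\operatorname{tr}\Gamma^2-2\,\mathbb E\operatorname{tr}(\bar A\Gamma)+\mathbb E\|A_Z-\bar A\|_F^2 .$$

Let $Z,Z'$ be independent draws from the posterior of the label given $\theta_\tau$. Set

$$v=m_Z-m_{Z'},\qquad x_j=\tau^j\,\mathbb E\|\nabla^jv\|_F^2 .$$

Then $x_0=2g$ and $x_1=2\tau\,\mathbb E\|A_Z-\bar A\|_F^2$. Since $\operatorname{tr}(\bar A\Gamma)\ge0$,

$$\mathbb E\operatorname{tr}S^2\le-g'+x_1/(2\tau).\tag{19}$$

Lemma 1 gives the crude bound

$$x_j\le4d\,(j!)^2\,\tau c^2\qquad(j\ge1).\tag{20}$$

We now show that $x_1$ cannot be much larger than $x_0$ without the higher $x_j$ violating (20).

**An interpolation inequality.** Let $p$ and $p_z$ be the densities of $\theta_\tau$ and of $\theta_\tau$ given $Z=z$. Given $(Z,Z')=(z,z')$, the density of $\theta_\tau$ is proportional to $\varrho=p_zp_{z'}/p$. Since $\nabla^2\log p=A-I/\tau$, and likewise for $p_z$,

$$-\nabla^2\log\varrho=I/\tau+A-A_z-A_{z'}\preceq2I/\tau+\Gamma .$$

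Let $\mathcal Lf=\varrho^{-1}\nabla\!\cdot\!(\varrho\nabla f)$. For each entry $f$ of $\nabla^{j-1}v$, integration by parts gives

$$\mathbb E|\nabla f|^2=-\mathbb E[f\mathcal Lf],\qquad\mathbb E(\mathcal Lf)^2=\mathbb E\|\nabla^2f\|_F^2-\mathbb E\langle\nabla f,\nabla^2\log\varrho\,\nabla f\rangle .$$

There are no boundary terms. The derivatives of $v$ are bounded by Lemma 1, and $v$, $\nabla\log\varrho$ and $\nabla^2\log\varrho$ have all moments.

The tensor $\nabla^jv$ is symmetric. Diagonalizing $\Gamma$ and applying Lemma 1 in each eigendirection,

$$\sum_f\langle\nabla f,\Gamma\nabla f\rangle\le4(j!)^2\tau^{-j-1}\operatorname{tr}\Gamma .$$

Summing over $f$ and using Cauchy–Schwarz,

$$x_j^2\le x_{j-1}\big(x_{j+1}+2x_j+2(j!)^2x_0\big)\qquad(j\ge1).\tag{21}$$

**Solving the recursion.** For Gaussian components, $v$ is affine and $x_2=0$. Then (21) with $j=1$ gives $x_1\le(1+\sqrt3)x_0\le3x_0$.

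In general, suppose $x_1>7\ell^2x_0$. Then $x_0>0$ by (21). We claim that

$$x_j/x_{j-1}\ge7\ell^2-4(j-1)\ge3\ell^2\qquad(1\le j\le\ell).$$

Assume this holds up to some $j<\ell$. Then $x_j\ge(3\ell^2)^jx_0\ge(j!)^2x_0$. So (21) gives $x_{j+1}/x_j\ge x_j/x_{j-1}-4$, which proves the claim.

It follows that $x_\ell\ge(3\ell^2)^{\ell-1}x_1$. By (20) and $\ell!\le\ell^{\ell-1}$, we get $x_1\le12d\,3^{-\ell}\tau c^2$. So in all cases

$$x_1\le7\ell^2x_0+12d\,3^{-\ell}\tau c^2 .$$

**Integration in time.** By (19),

$$\mathbb E\operatorname{tr}S^2\le-g'+7\ell^2g/\tau+6d\,3^{-\ell}c_\tau^2 .$$

Multiply by $\tau(1+\gamma^2\tau)$ and integrate over $[0,T]$. Integration by parts and (18) bound the first term by $\int(1+2\gamma^2\tau)g\le4\mathcal J$. The second term gives $14\ell^2\mathcal J$. For the third, $\int_0^T\tau(1+\gamma^2\tau)c_\tau^2\,d\tau\le\gamma^2T$. This proves the general bound.

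In the Gaussian case, $\mathbb E\operatorname{tr}S^2\le-g'+3g/\tau$, and the same integration gives $10\mathcal J$. ∎

### C.3 Proof of Proposition 3

Choose smooth functions $\chi_z:\mathbb R^d\to[0,1]$ with bounded derivatives and disjoint supports $D_z$, such that $\chi_z=1$ near the support of component $z$. The rewards are $r_\epsilon=\sum_z\epsilon_z\chi_z$, with $\epsilon_z=\pm1$.

Let the signs be independent and uniform, and put $\xi^z=\mathbb E_\epsilon[\epsilon_z\xi]$. Locality implies that $\xi^z=0$ when $X_1\notin D_z$. Unbiasedness implies that $\mathbb E[\xi^z_s\mid\theta_s]=\nabla\mathbb E[\chi_z(X_1)\mid\theta_s]$. Bessel's inequality and Cauchy–Schwarz give

$$\mathbb E_\epsilon\,\mathbb E\big[|\xi_s|^2\mid\theta_s\big]\ge\sum_z\frac{\big|\nabla\mathbb E[\chi_z(X_1)\mid\theta_s]\big|^2}{\mathbb P(X_1\in D_z\mid\theta_s)}.$$

Fix $(\theta_s,s)$ and let $T\to\infty$. The denominator tends to $w_z=\mathbb P(Z=z\mid\theta_s)$. The gradient in the numerator equals $\mathbb E[(Y-m)\chi_z(X_1)+\nabla\chi_z(X_1)/T\mid\theta_s]$, which tends to $w_z(m_z-m)$. So the right side tends to $\operatorname{tr}\Gamma$.

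Identity (18) did not use log-concavity. By Fatou's lemma,

$$\liminf_{T\to\infty}\ \mathbb E_\epsilon\,\mathbb E\int_0^T|\xi_s|^2ds\ge\int_0^\infty g\,d\tau=2H(Z),$$

because $Z$ is determined by $Y=\lim\theta_\tau/\tau$. The conditional means account for $\mathbb E\int|\nabla V^0|^2=\operatorname{Var}r_\epsilon(X_1)\le1$. Subtracting this, and bounding the average over $\epsilon$ by the maximum, proves the claim. ∎
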